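# Bits for Freshness: The Second-Order Knowledge–Age Trade-off of OFDMA over Symmetric Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) scheduling is usually studied with a scheduler that knows either everything or nothing about channel states and transmission outcomes. We determine the trade-off between these extremes, to second order in the packet length. In our model, $I$ users share $M$ orthogonal sub-carriers, and updates of $\tau$ nats are encoded one at a time. The channel is input-symmetric with i.i.d. states, capacity $C$ and dispersion $V$, and decoding errors are detected. The scheduler receives $R>0$ nats per update about channel states and acknowledgments. As $\tau\to\infty$ with $I\ge M\gg\tau^{3/2}$, the minimum average AoI is
$$\frac{I}{2M}\left[\frac{\tau}{C}+\sqrt{\frac{V\tau}{C^3}}\,G_\theta(R)+o(\sqrt\tau)\right],$$
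where $\theta$ is the fraction of the dispersion that is observable before transmission. The function $G_\theta$ is given by a single-letter convex program, which we solve in closed form for $\theta=0$ and $\theta=1$. The converse covers all codes, retransmission rules and schedulers in the model, and clustered round-robin attains it. We also determine the transition to blind scheduling as $R\to0$.

**Index Terms:** Age of information, finite blocklength, OFDMA, signaling overhead, limited feedback, blind scheduling.

## I. Introduction

Age of information (AoI) [2] measures the freshness of the data held by a server. Schedulers that minimize it often assume free access to the outcome of every transmission [3]. When packets are short and users are numerous, such knowledge has a cost, because every decision based on it must be signaled to the users.

For this reason Han, Zhu, Jiang, Sun and Schotten [1] studied *blind* scheduling in finite blocklength (FBL) orthogonal frequency division multiple access (OFDMA). Their solution is a clustered round-robin (RR) whose cluster size does not depend on the number of users. They also proposed two heuristics for a better informed scheduler, one using acknowledgments (ACKs) and one using channel state information (CSI), and found significant gains by simulation. Open-loop scheduling has since been developed for heterogeneous sources [4] and for discrete sets of blocklengths [5]. These works do not say how much freshness a given amount of signaling can buy, or what it should be spent on.

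Information theory supplies the end points for a single link. Fixed-length codes pay a square-root penalty governed by the channel dispersion [6], and unlimited stop feedback removes that penalty [7]. In between, Yavas, Kostina and Effros [8] give achievability bounds for a fixed number of decoding times. Their constraint counts feedback opportunities rather than information, and their second-order coefficient grows as the square root of a nested logarithm.

Treating overhead as a rate-distortion problem goes back to Gallager [9]. This view has been applied to multicarrier CSI feedback by Agarwal, Guo and Honig [10], and to resource allocation in [11]. Joint encoding of control messages for many users is studied in [12], [13]. To our knowledge, no earlier result gives the exact FBL penalty as a function of the signaling rate, even with ACKs alone.

We obtain this function for input-symmetric memoryless channels and separately encoded updates. There are three contributions.

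*i)* We prove a second-order lower bound on the AoI for every protocol that uses $R$ nats of knowledge per update. It holds for any number of users and sub-carriers, and for any joint use of CSI and ACKs.

*ii)* We attain the bound in large systems. The fair rotation of [1] remains second-order optimal at every knowledge rate. Knowledge is needed only to choose sub-carriers and to end transmissions.

*iii)* We evaluate the trade-off. Advance CSI is asymptotically worthless at small $R$. At large $R$, if the dispersion is partly but not fully predictable, only $\frac12\ln R+O(1)$ nats should go to ACKs. Blind scheduling is second-order optimal as long as $R\le\tau^{-1/2+o(1)}$.

Sec. II defines the model and Sec. III states the trade-off. Sec. IV treats vanishing knowledge, Sec. V gives numerical values, and Sec. VI concludes. Proofs are in the appendices. Tab. I lists the main notation.

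**Table I: Important notations**

| Notation | Meaning |
|---|---|
| $I,\ M,\ l$ | numbers of users and sub-carriers; cluster size |
| $\tau,\ R$ | payload and knowledge per update, in nats |
| $C,\ V,\ \theta$ | capacity, dispersion, predictable fraction of dispersion |
| $b=\tau/C$ | nominal number of resource blocks per update |
| $\sigma=\sqrt{V\tau/C^3}$ | scale of the fluctuations around $b$ |
| $\mathbb H,\ \mathbb I,\ \mathbb D$ | entropy, mutual information, relative entropy |
| $\mathcal N_v$ | centered Gaussian law of variance $v$ (a point mass if $v=0$) |
| $\varphi,\ \Phi,\ Q$ | standard normal density, distribution function and tail |

## II. System Model

A server collects updates from $I$ user equipments (UEs) over $M$ sub-carriers in slots $t=1,2,\dots$. One sub-carrier in one slot is a physical resource block (PRB).

**Channel.** The states $S_{m,i}(t)$ are i.i.d. over sub-carriers, UEs and slots. The state is whatever the server can observe about a PRB *before* it is used. If a UE sends $\mathsf x$ on a PRB with state $s$, the output has density $p(\mathsf y|\mathsf x,s)$, independently of other PRBs. Fix an input law $P_{\mathsf X}$, let $q(\mathsf y|s)$ be the resulting output density, and define the information density
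$$\iota=\ln\frac{p(\mathsf y|\mathsf x,s)}{q(\mathsf y|s)}.$$
We make two assumptions.

- **(A1)** The law of $\iota$ given $(\mathsf x,s)$ does not depend on $\mathsf x$.
- **(A2)** $\mathbb E e^{u|\iota|}<\infty$ for some $u>0$, and $\operatorname{Var}\iota>0$.

Set
$$C=\mathbb E\iota,\qquad V=\operatorname{Var}\iota,\qquad c(s)=\mathbb E[\iota\mid S=s],\qquad \theta=\frac{\operatorname{Var}c(S)}{V}.\tag{1}$$
Note that $\mathbb Ee^{-\iota}\le1$, so $C>0$. The split of $V$ is the usual one for fading channels [14].

The assumptions hold for Rayleigh or Rician fading in Gaussian noise, with the fading coefficient included in the output. The inputs may be phase-shift keying symbols, or arbitrary vectors of fixed energy per PRB. The state may be the fading coefficient, a noisy estimate of it, or a constant. A constant state means no advance CSI, and gives $\theta=0$.

**Protocols.** Updates are independent and uniform on a set of size $e^\tau$. As in [1], each UE buffers one update and can replace it with a fresh one at will. All parties share randomness $U$, independent of the updates and the channel. Slot $t$ has four steps.

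1. An *observer* at the server sees all states up to slot $t$ and all ACKs up to slot $t-1$. It emits a discrete control word $Z_t$, possibly at random.
2. As a function of $(U,Z^t)$, the *scheduler* decides which UEs take a fresh update, and assigns each PRB to at most one UE.
3. Each UE chooses its inputs as a function of $(U,Z^t)$ and its buffered update.
4. For each undelivered update that received a PRB in this slot, the server may make one guess. The guess depends on $(U,Z^t)$ and on the states and outputs of that update's PRBs so far. A correct guess delivers the update and produces an ACK. Wrong guesses are detected.

This includes hybrid ARQ, AoI-driven scheduling and CSI-driven sub-carrier assignment. Blind scheduling is the case of constant $Z_t$.

**Knowledge and age.** At capacity, $T$ slots carry $MT/b$ updates. A protocol has *knowledge rate* at most $R$ if
$$\limsup_{T\to\infty}\frac{\mathbb H(Z^T\mid U)}{MT/b}\le R.\tag{2}$$
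Entropy coding meets this cost to within one bit per slot. We charge for the information that reaches the scheduler and the UEs, and not for the observer's measurements.

At the end of slot $t$, the AoI of UE $i$ is $h_i(t)=t-u_i(t)+1$. Here $u_i(t)$ is the generation slot of its latest delivered update, or $0$ if there is none. Let
$$\bar h=\limsup_{T\to\infty}\frac1{IT}\sum_{t=1}^T\sum_{i=1}^I\mathbb E\,h_i(t),\tag{3}$$
and let $h^*(R)$ be the infimum of $\bar h$ subject to (2).

## III. Analyses: AoI-Optimal Scheduling with Limited Knowledge

An update needs about $b+\sigma(F+W)$ PRBs. The term $F$ comes from the states of its PRBs, and $W$ comes from the remaining randomness. Under blind assignment they are asymptotically independent, with laws $\mathcal N_\theta$ and $\mathcal N_{1-\theta}$. Suppose that the update is given $b+\sigma Y$ PRBs. Knowledge can bias $F$ through the choice of sub-carriers, and it can make $Y$ follow $F+W$. This suggests the function
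$$\begin{aligned}G_\theta(R)=\inf\ &\mathbb EY\\ \text{s.t. }&W\sim\mathcal N_{1-\theta}\text{ is independent of }F,\\ &Y\ge X:=F+W\ \text{ a.s.},\\ &\mathbb D(P_F\|\mathcal N_\theta)+\mathbb I(X;Y)\le R.\end{aligned}\tag{4}$$
The divergence is the cost of CSI, and the mutual information is the cost of ACKs.

### A. The Limit of Any Protocol

**Theorem 1.** *Assume (A1) and (A2), and fix $R>0$. As $\tau\to\infty$, uniformly in $I$ and $M$,*
$$h^*(R)\ge\frac I{2M}\big[b+\sigma G_\theta(R)-o(\sigma)\big].$$
*If the state is constant, the bound also holds when the observer sees all past channel outputs.*

The last statement covers arbitrary rate-limited feedback, including feedback that changes the transmitted codewords. The proof, in Appendix A, has three steps.

1. A small AoI requires many deliveries.
2. Freezing the control words makes the updates independent, and the price of this change of measure is the entropy of the words. The same principle bounds selection bias in [15].
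3. The statistics of a typical delivered update converge, along a subsequence, to a feasible point of (4).

### B. Attaining the Limit: Clustered Round-Robin

**Theorem 2.** *Assume (A1) and (A2), and fix $R>0$. Let $\tau\to\infty$ with $I\ge M$ and $M/\tau^{3/2}\to\infty$. Then*
$$h^*(R)=\frac I{2M}\big[b+\sigma G_\theta(R)+o(\sigma)\big].\tag{5}$$
*The expansion is attained by protocols that start fresh updates in $l$-clustered RR order, with $l$ independent of $I$.*

The protocol, analyzed in Appendix B, has three stages.

1. Each slot admits the next $l$ UEs in cyclic order and divides them into groups.
2. Each group obtains a band of sub-carriers by rejection sampling on its CSI, in the spirit of [16]. Only the index of the band is signaled.
3. The group then sends small increments of redundancy. Its ACKs are compressed jointly and lossily, so a delivered update may be stopped late.

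Both proofs work through the number of PRBs spent per delivered update. Thus $b+\sigma G_\theta(R)+o(\sigma)$ is also the minimum average blocklength in this regime.

### C. Optimal Use of the Knowledge

**Theorem 3.** *The function $G_\theta$ is finite, convex and nonincreasing on $(0,\infty)$. Moreover:*

1. *The graph of $G_0$ is traced, for $a\in\mathbb R$, by*
$$R=-\ln\Phi(a)-\frac{(1+a^2)Q(a)-a\varphi(a)}2,\qquad G_0=a\Phi(a)+\varphi(a)+\frac{\Phi(a)Q(a)}{\varphi(a)}.\tag{6}$$
*In particular, $G_0(R)\sim\sqrt{2\pi/e}\;e^{-R}$ as $R\to\infty$.*
2. *$G_1(R)=\Phi^{-1}(e^{-R})$, and $G_1\le G_\theta\le G_0$ for every $\theta$.*
3. *As $R\to0$, $G_\theta(R)=Q^{-1}(R)+o(1)$, uniformly in $\theta$.*
4. *For fixed $0<\theta<1$, as $R\to\infty$,*
$$G_\theta(R)=-\sqrt{2\theta R}+\sqrt{\frac\theta{2R}}\Big(\tfrac12\ln R+O(1)\Big).\tag{7}$$
*Every feasible point of (4) within $R^{-1/2}$ of the optimum has $\mathbb I(X;Y)=\frac12\ln R+O(1)$.*

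The proof is in Appendix C. Part 3 shows that a small budget can be spent on ACKs alone with vanishing loss. Part 4 shows that almost all of a large budget belongs to sub-carrier selection.

## IV. Extension: From Blindness to Limited Knowledge

Since $G_\theta(R)$ diverges as $R\to0$, the blind end needs its own scaling.

**Theorem 4.** *Assume (A1) and (A2). Let $\tau\to\infty$ with $I\ge M$, $M/\tau^{3/2}\to\infty$ and $0\le R_\tau\to0$. Then*
$$h^*(R_\tau)=\frac I{2M}\left[b+(1+o(1))\,\sigma\sqrt{2\ln\frac1{R_\tau+\tau^{-1/2}}}\right].\tag{8}$$
*Blind clustered RR attains (8) whenever $R_\tau\le\tau^{-1/2+o(1)}$.*

The proof is in Appendix D. The blind architecture of [1] therefore has the coefficient $\sqrt{\ln\tau}$. Any fixed positive knowledge rate replaces this growing coefficient by a constant.

## V. Numerical Evaluation

Tab. II evaluates the two closed forms, which bracket every $G_\theta$. The entries are limiting coefficients, and we make no claim about their accuracy at a particular packet length.

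**Table II: Second-order coefficients**

| Knowledge per update (bits) | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $G_0$ | 1.93 | 1.16 | 0.77 | 0.38 | 0.19 |
| $G_1$ | 1.50 | 0.54 | 0 | −0.67 | −1.15 |

Without advance CSI, each bit after the first roughly halves the penalty. Negative values mean that the gain from sub-carrier selection exceeds the FBL loss.

## VI. Conclusion

We have determined the second-order trade-off between scheduler knowledge and AoI in large OFDMA systems, for every fixed knowledge rate and for rates that tend to zero. Clustered RR is second-order optimal throughout, and one convex program divides the budget between CSI and ACKs. The results assume input symmetry, i.i.d. states, detected errors and separately encoded updates. They do not cover power control, correlated fading, or an observer that combines advance CSI with raw channel outputs.

## Appendix A: Proof of Theorem 1

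Suppose that the theorem fails. Then there are $g<G_\theta(R)$ and protocols, along a sequence $\tau\to\infty$, with $\bar h<\frac I{2M}(b+\sigma g)$. We construct a feasible point of (4) with $\mathbb EY\le g$. All estimates below are uniform in $I$, $M$, the horizon and the protocol. We often use $C\sigma=\sqrt{Vb}$.

### 1) From age to deliveries

We begin with a standard argument, cf. [3]. Let UE $i$ have $D_i$ deliveries in $T$ slots, and put $D=\sum_iD_i$. The deliveries cut the horizon into at most $D_i+1$ runs, on each of which the age is at least $1,2,\dots$. Hence $\sum_th_i(t)\ge T^2/(2(D_i+1))$.

By Jensen's inequality, the average in (3) is at least $IT/(2(\mathbb ED+I))$. For each $\tau$ we can therefore choose $T$ so large that, with $N=MT/b$ and $Z=Z^T$,
$$bN\le(b+\sigma g)\,\mathbb ED,\qquad \mathbb H(Z|U)\le(R+1/\tau)N.\tag{9}$$

### 2) Freezing the control words

Index potential updates $e$ by UE and generation slot. Let $L_e$ be the number of PRBs given to $e$ within the horizon, and put $Y_e=(L_e-b)/\sigma$. These are functions of $(U,Z)$, and $\sum_eL_e\le bN$.

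Number the PRBs of $e$ by slot and then by sub-carrier. Write $S_j,\iota_j$ for their states and information densities. Let $\ell_e$ be the number of PRBs that $e$ has received when it is delivered, with $\ell_e=\infty$ if it is not delivered. The *record* of $e$ consists of its content and the states and outputs of its PRBs.

Realize the $j$th output of $e$ as a function of its input, its state and an independent noise variable indexed by $(e,j)$. Let $\Omega$ collect all contents, states, noise variables and private randomness of the observer. For fixed $(u,z)$, the *frozen system* is run on $\Omega$ with $U=u$ and with the words forced to equal $z$. Write $\mathbb P^\circ,\mathbb E^\circ$ for its law and expectation.

In the frozen system, the records are independent and $\ell_e$ is a function of the record of $e$. By (A1), the pairs $(S_j,\iota_j)$ are i.i.d. copies of $(S,\iota)$.

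**Lemma 1.** *Let each $f_e$ be a bounded function of $(U,Z)$ and the record of $e$. Then*
$$\mathbb E\sum_ef_e\le\mathbb H(Z|U)+\mathbb E\sum_e\ln\mathbb E^\circ\exp(f_e),\tag{10}$$
*where the frozen system is taken at $(u,z)=(U,Z)$.*

*Proof.* Given $U=u$ and $Z=z$, the real and frozen records coincide. The conditional law of $\Omega$ is at most $1/\mathbb P(z|u)$ times its unconditional law. Hence
$$\mathbb E\Big[\sum_ef_e\,\Big|\,u,z\Big]\le\ln\mathbb E\Big[\exp\sum_ef_e\,\Big|\,u,z\Big]\le-\ln\mathbb P(z|u)+\sum_e\ln\mathbb E^\circ\exp(f_e).$$
Average over $(u,z)$. ∎

### 3) Bounds for one frozen update

If the outputs are drawn from $q$ instead of $p$, a guess is correct with probability at most $\exp(-\tau)$. At most $L$ guesses use at most $L$ PRBs. A change of measure gives, for $L\le L_e$ and $\gamma>0$,
$$\mathbb P^\circ\Big(\ell_e\le L,\ \max_{j\le L}(\iota_1+\dots+\iota_j)\le\tau-\gamma\Big)\le L\exp(-\gamma).\tag{11}$$

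For $1\le y\le b/\sigma$, take $L=\min\{L_e,\lfloor b-\sigma y\rfloor\}$ and $\gamma=C\sigma y/2\le\tau/2$. If the maximum in (11) exceeds $\tau-\gamma$, some centered partial sum exceeds $\gamma$. By (A2) and the maximal Chernoff bound, this has probability at most $\exp(-a_1\gamma^2/\tau)$ for a constant $a_1>0$. For large $\tau$ we also have $L\exp(-\gamma)\le\exp(-\gamma/2)\le\exp(-\gamma^2/\tau)$. So there is $a_0>0$ with
$$\mathbb P^\circ(\ell_e\le b-\sigma y)\le2\exp(-2a_0y^2),\qquad y\ge1.\tag{12}$$

Since $\mathbb E\exp(-\iota)\le1$, Ville's maximal inequality applies to the reversed sums. It shows that the largest partial sum exceeds the final sum by more than $\ln\tau$ with probability at most $1/\tau$. Using (11) with $\gamma=2\ln\tau$, we obtain for $L_e\le2b$
$$\mathbb P^\circ\big(\ell_e<\infty,\ \iota_1+\dots+\iota_{L_e}\le\tau-3\ln\tau\big)=O(1/\tau).\tag{13}$$

### 4) Counting updates

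Apply (10) with $f_e=a_0Y_e^2\,\mathbf 1\{\ell_e<\infty,\ Y_e\le-1\}$. This function vanishes if $L_e=0$. Otherwise (12) gives, for large $\tau$,
$$\ln\mathbb E^\circ\exp(f_e)\le2\exp(-a_0Y_e^2)\le4L_e/b.$$
The last step is immediate for $L_e\ge b/2$. For $L_e<b/2$ it holds because $Y_e^2$ is of order $\tau$.

At most $2N$ updates have $Y_e>-1$. Writing $Y^-=\max\{-Y,0\}$, we conclude that
$$\mathbb E\sum_{\text{delivered}}\big[Y_e^-+(Y_e^-)^2\big]=O(N).\tag{14}$$
The resource constraint and (9) give
$$\sigma\,\mathbb E\sum_{\text{delivered}}Y_e+\mathbb E\sum_{\text{undelivered}}L_e\ \le\ b(N-\mathbb ED)\ \le\ \sigma g\,\mathbb ED.\tag{15}$$
Together, (14) and (15) imply
$$\mathbb ED=(1+o(1))N,\qquad \mathbb E\sum_{\text{undelivered}}L_e=O\big((1+|g|)\sigma N\big).\tag{16}$$

Put $\lambda=\lceil\tau^{2/3}\rceil$ and $b'=\lfloor b\rfloor-\lambda$. Call an update *long* if $L_e\ge b'$, and *regular* if it is long and delivered. There are always at most $(1+o(1))N$ long updates.

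A delivered update that is not long has $Y_e^-\ge\lambda/\sigma\to\infty$. By (14), both the expected number of such updates and their expected total $Y_e^-$ are $o(N)$. By (16), the expected number of undelivered updates with $L_e\ge\lambda$ is also $o(N)$. Consequently
$$\mathbb E\#\{\text{regular}\}=(1+o(1))N,\qquad \mathbb E\sum_{\text{regular}}Y_e\le g\,\mathbb ED+o(N).\tag{17}$$

Finally, suppose that events $A_e$, determined by $(U,Z)$ and the record of $e$, satisfy $\mathbb P^\circ(A_e)\le p<1$ whenever $e$ is long. Taking $f_e=\ln(1/p)\mathbf 1\{e\text{ long},A_e\}$ in (10) gives
$$\mathbb E\#\{\text{long }e:A_e\}\le\frac{(R+\ln2+o(1))N}{\ln(1/p)}.\tag{18}$$
Thus events that are rare in the frozen system affect few updates in the real one.

### 5) The limiting update

For a long update, define
$$F_e=\frac1{\sqrt{Vb}}\sum_{\lambda<j\le b'}\big(C-c(S_j)\big),\qquad W_e=\frac1{\sqrt{Vb}}\sum_{\lambda<j\le b'}\big(c(S_j)-\iota_j\big).$$
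The frozen law of $(F_e,W_e)$ depends only on $\tau$. The two summands are uncorrelated, so this law converges to $\Gamma=\mathcal N_\theta\otimes\mathcal N_{1-\theta}$. Let
$$\mu_\tau(A)=\frac{\mathbb E\#\{\text{regular }e:(F_e,W_e,Y_e)\in A\}}{\mathbb E\#\{\text{regular}\}}.$$
The first two coordinates are tight by Chebyshev's inequality and (18). The third is tight by (14) and (17). Pass to a weak limit $\mu$, the law of a triple $(F,W,Y)$. The negative parts of the third coordinate are uniformly integrable by (14). Hence (17) and Fatou's lemma give $\mathbb EY\le g$. Three properties remain to be shown.

*(a) $Y\ge F+W$.* Fix $B,\delta>0$. In the frozen system, when $|Y_e|<B$, only $O(\lambda)$ PRBs lie outside the summation window. Therefore
$$\iota_1+\dots+\iota_{L_e}=\tau+\sqrt{Vb}\,\big(Y_e-F_e-W_e+o_{\mathbb P}(1)\big).$$
By (13), the event $\{\ell_e<\infty,\ |Y_e|<B,\ F_e+W_e>Y_e+\delta\}$ has frozen probability $o(1)$. By (18), $\mu$ gives no mass to the open set $\{|Y|<B,\ F+W>Y+\delta\}$. Since $B$ and $\delta$ are arbitrary, (a) follows.

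*(b) $\mathbb D(\mu\|\Gamma\otimes P_Y)\le R$.* Let $f$ be bounded and Lipschitz on $\mathbb R^3$. In (10), take $f_e=f(F_e,W_e,Y_e)$ for long updates and $f_e=0$ otherwise. The frozen expectation of $\exp f(F_e,W_e,y)$ converges to its $\Gamma$-expectation uniformly in $y$. The expected number of long but irregular updates is $o(N)$. Dividing by $N$ and passing to the limit gives
$$\int f\,d\mu\le R+\int\ln\Big(\int\exp f\,d\Gamma\Big)dP_Y\le R+\ln\int\exp f\;d(\Gamma\otimes P_Y).$$
The Donsker–Varadhan formula [19] states that $\mathbb D(\mu\|\mu')$ is the supremum of $\int f\,d\mu-\ln\int\exp f\,d\mu'$ over bounded continuous $f$. Lipschitz functions suffice, by bounded pointwise approximation. This proves (b).

*(c) $W\sim\mathcal N_{1-\theta}$ is independent of $F$.* First consider the observer of Sec. II. Early deliveries are rare:
$$\sum_e\mathbb P(\ell_e<b')=o(N).\tag{19}$$
For long updates this follows from (12) and (18). For the others it was shown in Step 4.

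Fix real numbers $\omega,\omega'$. For a long update, let $\Psi_e$ be the conditional characteristic function of $W_e$ at $\omega$ given the states, computed in the frozen system. It is a fixed function of $S_{\lambda+1},\dots,S_{b'}$.

For i.i.d. states, the conditional variance of $W_e$ tends to $1-\theta$ in probability. The sum of the conditional third absolute moments of its terms tends to zero in probability. So $\Psi_e\to\exp(-(1-\theta)\omega^2/2)$ in frozen probability, and (18) yields
$$\mathbb E\sum_{\text{long}}\big|\Psi_e-\exp(-(1-\theta)\omega^2/2)\big|=o(N).\tag{20}$$

Now fix $e$. Modify the real system by declaring every guess of $e$ wrong until $e$ has received $b'$ PRBs. The noise variables of $e$ influence the scheduler only through the ACK of $e$. In the modified system they therefore affect neither the event that $e$ is long, nor the states and inputs of its first $b'$ PRBs. By (A1), the variable
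$$\mathbf 1\{e\text{ long}\}\exp(\mathrm i\omega'F_e)\big(\exp(\mathrm i\omega W_e)-\Psi_e\big)$$
has mean zero in that system.

The two systems coincide unless $\ell_e<b'$. The real mean of this variable thus has modulus at most $4\mathbb P(\ell_e<b')$. Summing over $e$ and using (19) and (20), we obtain
$$\mathbb E\exp(\mathrm i\omega'F+\mathrm i\omega W)=\exp(-(1-\theta)\omega^2/2)\;\mathbb E\exp(\mathrm i\omega'F),$$
which is (c).

Next suppose that the state is constant and the observer sees past outputs. Everything before (c) is unchanged, and $F_e=0$. By (A1), the information densities of newly assigned PRBs are i.i.d. given the past, whatever the inputs. Extend the sequence of each update beyond $L_e$ with independent copies of $\iota$.

The event $\{L_e\ge\lambda\}$ is decided before $\iota_{\lambda+1}$ is observed. Given this event, the extended $W_e$ therefore has its frozen law. The expected number of irregular updates with $L_e\ge\lambda$ is $o(N)$, so $W\sim\mathcal N_1$. This proves (c) in the second case.

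By (c) and the chain rule, (b) reads $\mathbb D(P_F\|\mathcal N_\theta)+\mathbb I(F,W;Y)\le R$. With (a) and data processing, $(F,W,Y)$ is feasible for (4). Hence $g\ge G_\theta(R)$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

We use the strong functional representation lemma of Li and El Gamal [17] in the following form. Let $A$ be finite-valued and $O\in\{0,1\}^k$. Then $O$ can be generated, with its given conditional law, as a function of $A$ and a variable $U'$ independent of $A$, in such a way that
$$\mathbb H(O|U')\le\mathbb I(A;O)+\ln(k+1)+3.\tag{21}$$

Fix $0<R'<R$ and $0<\delta<\min\{1,(R-R')/3\}$. Choose a feasible point of (4) at rate $R'$ with $\mathbb EY\le G_\theta(R')+\delta$. We may assume that $Y$ depends on $(F,W)$ only through $X$. The Donsker–Varadhan inequality with test function $F^2/4$ gives $\mathbb EF^2\le4R+2$.

We will choose a range $B$ and then a group size $k$, both independent of $\tau$.

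### 1) Discretization

Let $B\ge1$ be a large multiple of $\delta$. Put $K=2B/\delta$ and $y_r=-B+r\delta$. Let $\langle x\rangle$ be the least $r\ge0$ with $y_r\ge x$, capped at $K$.

Partition $[-B,B]$ into intervals of length $\delta$, and take its complement as one more cell. Given $F$, independently draw $F'$ from $\mathcal N_\theta$ conditioned on the cell of $F$. The density $\beta$ of $F'$ with respect to $\mathcal N_\theta$ is a step function. By data processing,
$$R_1:=\mathbb D(P_{F'}\|\mathcal N_\theta)\le\mathbb D(P_F\|\mathcal N_\theta).$$
If $\theta=0$, take $F'=0$ and $\beta\equiv1$. Define
$$X'=F'+W,\qquad \rho^*=\langle X'\rangle,\qquad \kappa^*=\max\{\rho^*,\langle Y+\delta\rangle\}.$$
We have $\kappa^*=\langle Y+\delta\rangle$ unless $|F|>B$, which has probability $O(B^{-2})$. Data processing and Fano's inequality give the first of the following bounds, and $\delta K=2B$ gives the second:
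$$\mathbb I(\rho^*;\kappa^*)\le\mathbb I(X;Y)+o_B(1),\qquad -B+\delta\,\mathbb E\kappa^*\le\mathbb EY+2\delta+o_B(1).\tag{22}$$
Here $o_B(1)$ vanishes as $B\to\infty$. Call $P_{\kappa^*|\rho^*}$ the *stopping channel*, and let it be the identity on inputs of probability zero.

### 2) Sub-carrier selection for one group

A group of $k$ UEs transmits fresh updates in rounds $r=0,\dots,r_{\max}$, one round per slot, where $r_{\max}=\lceil\tau^{1/4}\rceil$. Each UE gets $L_0=\lceil b-B\sigma\rceil$ PRBs in round 0. In each later round it gets an increment of $d=\lceil\delta\sigma\rceil$ PRBs, until it is stopped. Increments are placed without regard to their states.

A *band* consists of $L_0$ sub-carriers for each of the $k$ UEs. In round 0 the observer examines $J=\lceil\exp(k(R_1+2\delta))\rceil$ disjoint bands. For each band and UE $j$, it computes $F_j=\sum(C-c(S))/\sqrt{Vb}$ over that UE's sub-carriers. It accepts the band with probability
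$$\min\Big\{1,\ \exp(-k(R_1+\delta))\prod_{j=1}^k\beta(F_j)\Big\}.$$
It announces the first accepted band, or the first band if none is accepted. This costs at most $\ln J$ nats.

Each update has its own codebook, drawn i.i.d. from $P_{\mathsf X}$ as part of $U$. After each round, the decoder guesses the first codeword, if any, whose accumulated information density is at least $\tau+\ln\tau$. The likelihood ratio of a wrong codeword is a martingale of mean one. By Ville's inequality and a union bound, some wrong codeword ever reaches the threshold with probability at most $1/\tau$.

Let $\rho$ be the round in which a given update would be delivered if it were never stopped. Let $X_\tau$ be the sum of $(C-\iota)/\sqrt{Vb}$ over its round-0 PRBs. After a fixed round $r$, its information density exceeds the threshold by
$$\sqrt{Vb}\,\big(y_r-X_\tau+o_{\mathbb P}(1)\big).$$

Keep $k$ and $J$ fixed, and apply the central limit theorem jointly to all candidate bands. The selection rule is almost everywhere continuous. Hence $X_\tau$ converges in law to $X''=F''+W$, where $F''$ results from the same selection among Gaussian candidates and is independent of $W$. The law of $X''$ has a density, so
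$$\mathbb P(\rho>r)\to\mathbb P(X''>y_r)\quad\text{for each fixed }r.\tag{23}$$

To identify $X''$, consider the measure $\min\{\prod_j\beta,\exp(k(R_1+\delta))\}\,\mathcal N_\theta^{\otimes k}$. It is dominated by $P_{F'}^{\otimes k}$, and by the law of large numbers its mass $m_k$ tends to one. After normalization it is the law of an accepted band. No band is accepted with probability at most $\exp(-m_k\exp(k\delta))$.

It follows that $P_{X''}\to P_{X'}$ in total variation as $k\to\infty$. For large $k$ we also have $P_{X''}\le2P_{X'}+\mathcal N_1$, and hence $\mathbb EX''^2\le8R+7$.

A union bound over the $J$ bands and the fourth-moment inequality give
$$\mathbb P(\rho>r)\le O(J\,y_r^{-4})+1/\tau,\qquad K\le r\le r_{\max}.\tag{24}$$
In particular, $\mathbb P(\rho>r_{\max})=O(1/\tau)$. Put $\xi=(\min\{\rho,r_{\max}\}-K)^+$. By (23), (24) and dominated convergence,
$$\limsup_{\tau\to\infty}\mathbb E\xi\le(8R+7)\sum_{r\ge K}y_r^{-2}=o_B(1),\tag{25}$$
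uniformly over large $k$.

### 3) Stopping one group

Let $\bar\rho_j=\min\{\rho_j,K\}$. Pass these $k$ variables independently through the stopping channel to obtain $\kappa_j\ge\bar\rho_j$. UE $j$ is to stop after round $\kappa_j+\xi_j$. Its update is then delivered unless $\rho_j>r_{\max}$.

This rule can be implemented causally. For $0\le r<K$, let
$$O_r=(\mathbf 1\{\kappa_j\le r\})_{j\le k},\qquad A_r=(\min\{\bar\rho_j,r+1\})_{j\le k}.$$
The observer knows $A_r$ after round $r$. Since $\kappa_j\ge\bar\rho_j$, the law of $O_r$ given $\bar\rho^k$ and the earlier vectors $O^{r-1}$ depends only on $(A_r,O^{r-1})$.

For each value of $O^{r-1}$, generate $O_r$ by (21) with a fresh part of $U$, and announce it. The chain rule gives
$$\mathbb H(O^{K-1}|U)\le\mathbb I(\bar\rho^k;\kappa^k)+K(\ln(k+1)+3).$$
Moreover $\mathbb I(\bar\rho^k;\kappa^k)\le\sum_j\mathbb I(\bar\rho_j;\kappa_j)$, because the stopping channel acts independently on the coordinates.

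From round $K$ on, the observer announces which of the remaining updates have been delivered. These words are determined by the earlier words and the $\xi_j$. A nonnegative integer variable of mean $m$ has entropy at most $(1+m)\ln(1+m)-m\ln m$. By (25), the extra cost per update is $o_B(1)$.

Now choose $B$ large, then $k$ large, then $\tau$ large. Mutual information is continuous on finite alphabets. By (22), (23) and (25), the entropy per update is at most $R'+3\delta$, and the mean number $\nu$ of increments per update satisfies
$$-B+\delta\nu\le G_\theta(R')+4\delta.\tag{26}$$

### 4) Assembling the system

Let $l$ be the largest multiple of $k$ such that
$$l\big(L_0+(\nu+1)d\big)+JkL_0\le M.$$
Then $l\sim M/b$, so $l/\sqrt\tau\to\infty$. By (26),
$$M/l\le L_0+(\nu+1)d+O(b/l)\le b+\sigma\big(G_\theta(R')+5\delta+o(1)\big).\tag{27}$$

Reserve $l/k+J$ bands and a pool of $\lfloor l(\nu+1)\rfloor$ increments. Each slot admits the next $l$ UEs in cyclic order, in groups of $k$. The groups choose in turn among the first $J$ bands that are still free. States are independent across UEs, so each group sees the candidate distribution of Step 2, independently of earlier choices. If the demand for increments exceeds the pool, all updates requesting one are abandoned.

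Couple this system to one with an unlimited pool, by drawing each group's random variables in advance. In the unlimited system the groups evolve independently. The real demand is at most the unlimited demand, and the real control words are functions of the unlimited ones. The knowledge rate is therefore at most $(lb/M)(R'+3\delta)$, which is below $R$ for large $\tau$.

The unlimited demand in a slot is a sum of independent variables in $[0,k]$, with mean at most $l\nu$. By Bernstein's inequality, it exceeds the pool with probability at most $\exp(-a_2l)$, where $a_2>0$ does not depend on $\tau$.

Call an admission of a UE *bad* if $\rho>r_{\max}$, or if such an excess occurs during its rounds. This has probability at most some $\varepsilon=O(1/\tau)$. Successive admissions of a UE are at least $\lfloor I/l\rfloor>2r_{\max}$ slots apart. They therefore do not overlap, and their bad events are independent. They are at most $\alpha=\lceil I/l\rceil$ slots apart. Counting back to the last completed admission that was not bad gives
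$$\bar h\le r_{\max}+1+\frac\alpha2+\frac{\alpha\varepsilon}{1-\varepsilon}.\tag{28}$$

Since $I\ge M$, (27) and (28) yield $\bar h\le\frac I{2M}[b+\sigma(G_\theta(R')+5\delta+o(1))]$. Let $\delta\to0$ and $R'\uparrow R$, and use the continuity of $G_\theta$ from Appendix C. Theorem 1 supplies the matching lower bound. ∎

## Appendix C: Proof of Theorem 3

*Part 1.* We use a dual certificate, as in the classical evaluation of rate-distortion functions for absolute error [18]. Here $X\sim\mathcal N_1$. Put $s=\varphi(a)/\Phi(a)$, which satisfies $a+s>0$, and define
$$\psi(x)=\frac{\varphi(\bar x)e^{-s\bar x}}s,\qquad\bar x=\max\{x,a\}.$$
Then
$$\int_{-\infty}^y\frac{\varphi(x)e^{-sy}}{\psi(x)}\,dx=\begin{cases}1,&y\ge a,\\[2pt] \dfrac{\Phi(y)e^{-sy}}{\Phi(a)e^{-sa}}\le1,&y<a.\end{cases}$$
The inequality holds because $\ln\Phi(y)-sy$ is concave and is maximized at $a$.

Apply the Donsker–Varadhan inequality with the test function equal to $-sy-\ln\psi(x)$ on $\{x\le y\}$ and to $-\infty$ elsewhere. For every integrable $Y\ge X$, it gives
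$$\mathbb I(X;Y)+s\,\mathbb EY\ge-\mathbb E\ln\psi(X).\tag{29}$$

To obtain equality, let $Y$ have density $-e^{sy}\psi'(y)=\varphi(y)(1+y/s)$ on $y>a$. Its mass is $Q(a)+\Phi(a)=1$. Given $Y=y$, let $X$ have density $\varphi(x)e^{-sy}/\psi(x)$ on $x\le y$. Integrating over $y$ shows that $X\sim\mathcal N_1$, and (29) is an equality. This pair is therefore optimal at its own rate.

Writing $\varphi,\Phi,Q$ for their values at $a$, we have
$$\mathbb EY=a\Phi+\varphi+Q/s,\qquad \mathbb E\bar X=a\Phi+\varphi,\qquad \mathbb E\bar X^2=a^2\Phi+a\varphi+Q.$$
Substitution in (29) gives (6).

The Gaussian tail expansion gives the two ends of the curve:

- As $a\to-\infty$, $R=\ln|a|+\frac12\ln(2\pi/e)+o(1)$ and $G_0\sim1/|a|$.
- As $a\to\infty$, $R\sim Q(a)$ and $G_0=a+o(1)$.

By continuity, (6) covers every $R>0$. The first expansion gives the stated asymptotics.

*Part 2.* Taking $F\sim\mathcal N_\theta$ shows that $G_\theta\le G_0$. For any feasible point, data processing and the convexity of $-\ln\Phi$ give
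$$R\ge\mathbb D(P_X\|\mathcal N_1)+\mathbb I(X;Y)=\mathbb E\,\mathbb D(P_{X|Y}\|\mathcal N_1)\ge-\mathbb E\ln\Phi(Y)\ge-\ln\Phi(\mathbb EY).$$
For $\theta=1$, equality holds when $Y$ is the constant $\Phi^{-1}(e^{-R})$ and $F$ is a standard Gaussian conditioned on $F\le Y$.

*Finiteness and convexity.* Part 2 gives finiteness, and monotonicity is clear. The information cost in (4) is at most $\mathbb D(P_{FWY}\|\mathcal N_\theta\otimes\mathcal N_{1-\theta}\otimes P_Y)$. Equality holds after $Y$ is redrawn from $P_{Y|X}$, so this divergence may replace the cost. It is convex in $P_{FWY}$, and the objective and other constraints are linear. Hence $G_\theta$ is convex, and thus continuous, on $(0,\infty)$.

*Part 3.* The expansion for $a\to\infty$ gives $G_0(R)=Q^{-1}(R)+o(1)$. Also $G_1(R)=Q^{-1}(1-e^{-R})=Q^{-1}(R)+o(1)$. Now apply Part 2.

*Part 4.* Let $F$ be Gaussian with variance $\theta$ and mean $-\sqrt{2\theta(R-r)}$. This gives
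$$G_\theta(R)\le G_0(r)-\sqrt{2\theta(R-r)}.$$
The choice $r=\frac12\ln R$ proves the upper bound in (7).

Conversely, take a feasible point with $\mathbb EY<\infty$, and let $r=\mathbb I(X;Y)$. Linear test functions in the Donsker–Varadhan inequality give
$$\mathbb EX=\mathbb EF\ge-\sqrt{2\theta(R-r)}\ge-\sqrt{2\theta R}+r\sqrt{\theta/(2R)}.$$
Let $\mathrm h$ denote differential entropy. The exponential law maximizes it among nonnegative variables of a given mean, so
$$r=\mathrm h(X)-\mathrm h(Y-X\mid Y)\ge\mathrm h(W)-1-\ln\mathbb E(Y-X).$$
Writing $r=\frac12\ln R+u$ and combining the two bounds, we obtain
$$\mathbb EY\ge-\sqrt{2\theta R}+\sqrt{\frac\theta{2R}}\left(\tfrac12\ln R+u+\sqrt{\frac{4\pi(1-\theta)}{e\theta}}\;e^{-u}\right).$$
The terms in $u$ have a sum that is bounded below and tends to infinity as $|u|\to\infty$. This proves (7), and it forces $u=O(1)$ at every point within $R^{-1/2}$ of the optimum. ∎

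## Appendix D: Proof of Theorem 4

Put $\eta=R_\tau+\tau^{-1/2}$ and $g_\tau=\sqrt{2\ln(1/\eta)}$. Then $g_\tau\to\infty$ and $g_\tau\le\sqrt{\ln\tau}$. Fix $0<\delta<\frac12$.

*Lower bound.* Suppose that $\bar h<\frac I{2M}(b+\sigma g)$ along a sequence, with $g=(1-2\delta)g_\tau$. Equations (9)–(17) remain valid with $R=R_\tau$, because $\sigma g=o(b)$.

Call an update *tight* if it is long and $Y_e\le(1-\delta)g_\tau$. By (14), (17) and Markov's inequality, the expected number of tight updates is at least $(\delta-o(1))N$. By (13) and the Berry–Esseen theorem, each tight update satisfies, for large $\tau$,
$$\mathbb P^\circ(\ell_e=\infty)\ge Q\big((1-\delta+o(1))g_\tau\big)-O(\tau^{-1/2})\ge\eta^{1-\delta}.$$

Apply (10) with $f_e=-\mathbf 1\{e\text{ is tight and undelivered}\}$. For a tight update, $\ln\mathbb E^\circ\exp(f_e)\le-\frac12\eta^{1-\delta}$. Therefore
$$\tfrac12\eta^{1-\delta}(\delta-o(1))N\le\mathbb H(Z|U)+\mathbb E\#\{\text{long and undelivered}\}=O(\eta g_\tau N),$$
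where the last step uses (9) and (16). This is impossible, since $\eta^\delta g_\tau\to0$.

*Upper bound.* Use the protocol of Appendix B without band selection or lossy stopping. That is, take $k=J=1$ and $K=0$, with $L_0=\lceil b+(1+\delta)\sigma g_\tau\rceil$ and $d=\lceil\sigma\rceil$. By (A2) and the Chernoff bound, uniformly for $0\le r\le r_{\max}$,
$$\mathbb P(\rho>r)\le\exp\Big(-\tfrac{1-o(1)}2\big((1+\delta)g_\tau+r\big)^2\Big)+\frac1\tau.$$
Hence $\mathbb P(\rho>0)\le\mathbb E\xi=O(\eta^{1+\delta})$. There are two cases.

- If $R_\tau\ge\tau^{-1/2}$, announce the ACKs exactly. The entropy per update is $O(\eta^{1+\delta}\ln(1/\eta))=o(R_\tau)$, and $\varepsilon=O(1/\tau)$.
- If $R_\tau<\tau^{-1/2}$, stop every update after round 0. This is blind clustered RR, and $\varepsilon=O(\eta^{1+\delta})=o(\tau^{-1/2})$.

In both cases, (28) gives $\bar h\le\frac I{2M}[b+(1+\delta+o(1))\sigma g_\tau]$. Letting $\delta\to0$ proves (8).

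Finally, $R_\tau\le\tau^{-1/2+o(1)}$ implies $g_\tau\sim\sqrt{\ln\tau}$. This is the coefficient attained by the blind protocol designed for $R_\tau=0$. ∎
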